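# Capacity–Lifetime Trade-off in Dense Networks with a Content-Free Energy Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network can store patterns in its transition rates while its energy ignores them. In the model of Benoist, Peliti and Sartori, the lifetime of a single stored pattern diverges with the kinetic barrier $Q$. We prove that this protection fails at extensive load. At fixed energetic drive $K$, a network with dense, evenly spread pair couplings forgets in a time bounded uniformly in its size $N$ and in $Q$, as long as a fixed fraction of its kinetic gates stays open with a fixed margin. For Hebbian couplings at load $\alpha=P/N<1/4$, every overlap above $2\sqrt\alpha$ is lost in such a time, even for $Q=\infty$. In the limit $N\to\infty$ followed by $\alpha\to0$, with $Q$ of order $1/\alpha$ or infinite, forgetting sets in at $\ln\tau\simeq\min\{Q,e^K/4\alpha\}$. In the same limit, no normalized dense choice of couplings and thresholds holds more than $e^KN/\ln T$ patterns with open gates for a time $T$ exponential in $1/\alpha$. Hebb's rule with global inhibition attains this bound asymptotically.

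---

**Introduction.** In a Hopfield network, memories are wells of an energy function [1,2]. At small extensive load the wells are surrounded by barriers of order $N$ [3], so at low temperature a memory survives for a time exponential in $N$. Gardner's theory gives the number of such memories that optimal couplings can store [4].

Benoist, Peliti and Sartori [5] introduced a network whose energy contains no information about the patterns. Its Hebbian field decides only how fast each unit may flip. The idea goes back to kinetic discrimination in copying and assembly [6,7] and to frenetic steering [8]. For one pattern they found a lifetime of order $e^{K+Q}$. For many patterns their simulations gave a capacity comparable to Hopfield's, and they left its dependence on $K$ and $Q$ open. Later work on transient retrieval [9] and on the thermodynamics of recall [10] concerns energetic encoding.

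Here we study how long a kinetic memory lasts when many patterns are stored. Crosstalk plays a different role than in energetic encoding: the thermal flicker of the active units makes it fluctuate, and each large fluctuation releases a silent unit. We prove that this limits the lifetime whatever the barrier height. We then compute the limit for Hebbian couplings and optimize it over couplings. The result is a kinetic counterpart of Gardner's bound, in which capacity is exchanged for lifetime.

**Kinetic networks.** There are $N$ units $\sigma_i=\pm1$ with activity $m=N^{-1}\sum_i\sigma_i$. As in Ref. [5], the energy is $\beta\mathcal H=\frac N2K|m|$, with Gibbs measure $\pi$. Unit $i$ flips, in continuous time, at rate
$$k_i=\frac{\omega_i}{1+e^{\beta\Delta E}},\qquad \omega_i=\begin{cases}1,&h_i\ge0,\\ e^{-Q},&h_i<0,\end{cases}\qquad h_i=\sum_jJ_{ij}\sigma_j-b_i. \tag{1}$$
We say that the gate of $i$ is open when $h_i\ge0$. Since $J_{ii}=0$, detailed balance holds for any couplings and thresholds. Throughout, $K>0$ is fixed, $Q\in[0,\infty]$, and
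$$\gamma=(1+e^{-K})^{-1},\qquad s=2\gamma-1 .$$

The $P=\lfloor\alpha N\rfloor$ patterns $\xi^\mu$ have independent uniform signs. Their overlaps with the state are $m_\mu=N^{-1}\sum_i\xi_i^\mu\sigma_i$, and $S_\mu=\{i:\xi_i^\mu=1\}$. The Hebbian network with global inhibition $\kappa\in[0,1)$ is
$$J_{ij}=\frac1N\sum_\mu\xi_i^\mu\xi_j^\mu-\frac\kappa N\quad(i\ne j),\qquad b_i=\kappa. \tag{2}$$
The model of Ref. [5] is $\kappa=0$. In a *plateau state* of pattern $\mu$, the units of $S_\mu$ are active independently with probability $\gamma$ and the others are inactive. This is the state that retrieval produces. Its overlap is $\gamma$.

A sequence of networks is *dense* if, for some $\Lambda\ge1$,
$$\|J\|_{\rm op}\le\Lambda,\qquad N^{-1}\sum_ib_i^2\le\Lambda^2,\qquad \max_{ij}|J_{ij}|\to0 .$$
It is *spread* if for each $f>0$ there is $v(f)>0$ such that every set $R$ of at least $fN$ units satisfies $\sum_{j\in R}J_{ij}^2\ge v(f)$ for all but $o(N)$ rows $i$, uniformly in $R$. Neither condition refers to a learning rule, and $J$ need not be symmetric.

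**Forgetting at infinite barrier.** Call a state *$(f,\eta)$-fluid* if at least $fN$ units have $h_i\ge\eta$.

**Theorem 1.** *Let the networks be dense and spread, and fix $f,\eta,\varepsilon>0$. There is $T_0$, depending only on $K,\Lambda,v,f,\eta,\varepsilon$, such that the following holds for all large $N$. For every $Q\in[0,\infty]$, every initial state, every $\xi\in\{\pm1\}^N$ with mean $\bar\xi$, and every $T\ge T_0$,*
$$\frac1T\int_0^T\mathbb P\Big(\sigma(t)\text{ is }(f,\eta)\text{-fluid and }\big|N^{-1}\xi\cdot\sigma(t)-\bar\xi\,m(t)\big|>\varepsilon\Big)\,dt\le\varepsilon .$$

Such a network can therefore keep a memory for a time that diverges with $N$ only by jamming, that is, by leaving the fluid states. The original model cannot jam while it remembers.

**Corollary.** *Take Eq. (2) with $\kappa=0$ and $\alpha<1/4$. Fix $m_*>2\sqrt\alpha$ and $\varepsilon>0$. There is $T_0$, independent of $N$, such that with probability tending to one over the patterns, the expected fraction of $[0,T]$ spent with $|m_1|>m_*$ is at most $\varepsilon$. This holds for all $T\ge T_0$, all $Q$ and all initial states. For fixed $m_*$ and $\varepsilon$, one can take $T_0\le e^{C/\alpha}$ as $\alpha\to0$.*

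This covers the retrieval regime found in Ref. [5] for this model, where $\alpha\lesssim0.21$ and $m_1\ge0.95$.

For $Q=\infty$, Eq. (1) is a kinetically constrained model [11]. On sparse random graphs such models break ergodicity while remaining partly mobile [12]. Theorem 1 shows that dense, spread couplings cannot preserve an overlap in this way.

The proof [SM Secs. S1–S3] starts from the entropy-production method of Guo, Papanicolaou and Varadhan [13], which shows that open units are locally equilibrated. The main step transfers this to closed units. For each unit we combine flips of the open units into an operator that moves its field and nearly commutes with its own flip. Commutators are used in the spirit of Hörmander [14], together with a Stein identity [15] and a Carleman-type weight.

**Lifetime of Hebbian traps.** Start the network (2) from a cue: each unit of $S_1$ is active with probability $a_0\in(0,\gamma)$, independently, and all other units are inactive. Let $\tau_\delta$ be the first time at which $m_1\le\gamma-\delta$ after having reached $\gamma-\delta/2$. Below, *with high probability* refers to the limit $N\to\infty$ followed by $\alpha\to0$.

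**Theorem 2.** *Fix $\kappa$, $a_0$ and $q\in(0,\infty]$, and let $Q=q/\alpha$. For every $\varepsilon>0$ and every small enough fixed $\delta>0$, with high probability the overlap reaches $\gamma-\delta/2$ by time $\ln(4/\delta)$, and*
$$\Big|\,\alpha\ln\tau_\delta-\min\Big\{q,\ \tfrac14(1+\kappa)^2e^K\Big\}\Big|\le\varepsilon. \tag{3}$$

The constant has a simple interpretation. On the plateau, a silent unit feels a mean field $-(1+\kappa)\gamma$, with thermal fluctuations of variance $2\alpha\gamma(1-\gamma)$. A Gaussian fluctuation that opens its gate takes a time $\exp[(1+\kappa)^2e^K/4\alpha]$. The difficulty is that atypical units are released exponentially earlier and feed back on the others. We control this feedback through an exact symmetry: two units that have never been updated affect the network only through the sum of their pattern entries [SM Sec. S5].

For the original model, Eq. (3) gives the capacity as a function of the required lifetime $T$:
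$$P_{\max}\simeq\frac{e^KN}{4\ln T}\qquad(\ln T<Q).$$
In particular, the barrier $Q$ is fully used only up to $P\simeq e^KN/4Q$. Above that load, raising $Q$ no longer changes the lifetime exponent.

**Optimal capacity.** We now let the couplings and thresholds depend on the patterns in any way. Multiplying $h_i$ by a positive number does not change the dynamics, so we fix the scale of each row. Dense networks are *normalized at load $\alpha$* if, uniformly in $i$ and $j$,
$$\sum_lJ_{il}^2=\alpha+o(1),\qquad \sum_lJ_{lj}^2\le\Lambda\alpha .$$
The network (2) is of this kind, with $\Lambda=4$ for $\alpha<1/4$.

Start a network from a random plateau state of pattern $\mu$. We say that it *holds* the pattern up to time $T$, with margin $\eta$ and tolerance $\delta$, if with probability at least $1/2$ the following two conditions hold throughout $[0,T]$:

- at most $\delta N$ units outside $S_\mu$ are active;
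- at most $\delta N$ units of $S_\mu$ have $h_i<\eta$.

The second condition expresses the retrieval mechanism of Ref. [5], in which the gates of the pattern's active units are open.

**Theorem 3.** *Fix $\Lambda,\eta,\ell>0$ and let $T=e^{\ell/\alpha}$. For every small enough $\delta$, and then every small enough $\alpha$, the following holds with probability tending to one as $N\to\infty$. A network normalized at load $\alpha$, however it is built from the patterns and for any $Q$, holds at most*
$$\frac{e^KN}{\ln T} \tag{4}$$
*patterns up to time $T$.*

*Conversely, let $\ell<e^K$, $Q=\infty$ and $(1+\kappa)^2e^K/4>\ell$. With high probability, the network (2) holds all but a vanishing fraction of its $\lfloor\ell N/\ln T\rfloor$ patterns up to time $T$, with margin $(1-\kappa)\gamma/2$ and any fixed tolerance.*

The constant in Eq. (4) is thus optimal. Global inhibition improves the original model by a factor approaching four, and no learning rule in this class does better.

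**Discussion.** Energetic and kinetic encoding both store extensively many patterns, but with very different stability. An energetic memory becomes permanent as $N\to\infty$. A dense, spread kinetic memory that stays fluid has a bounded lifetime, even when closed gates never leak.

The results have definite limits. They take $N\to\infty$ at fixed $K$. They do not give the retrieval capacity at moderate $\alpha$, and the crosstalk limit in Eq. (3) is far beyond the simulations of Ref. [5] at $K=Q=10$. The sharp constant describes the onset of forgetting. For the decay to a small overlap we prove only the upper bound $e^{C/\alpha}$, for $\kappa=0$. Finally, networks that close all their gates after retrieval are not constrained by these theorems, and networks that read only from frozen units are not spread. Longer-lived kinetic memories should be sought among such designs.

---

# Supplemental Material

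## S1. Dissipation and slowly varying functions

**Conventions.** The symbol $o(1)$ refers to $N\to\infty$ with the other parameters fixed, and is uniform in the state, the initial condition and $Q$. Constants $C$ do not depend on $N$ or $\alpha$. We write $\pi[\cdot]$ for expectation, $\|\cdot\|$ for the norm of $L^2(\pi)$, $|\cdot|$ for the Euclidean norm, and $J_i$ for row $i$. Every row and column of $J$ has norm at most $\Lambda$, and $N^{-1}\sum_ih_i^2\le4\Lambda^2$.

For a function $g$ of the state, $g^i$ is its value after flipping $\sigma_i$, and $g^{jl}$ is its value after swapping $\sigma_j$ and $\sigma_l$. Set
$$\nabla_ig=g^i-g,\qquad \Delta_{jl}g=g-g^{jl},\qquad |z|_*^2=\frac1N\sum_{j,l}z_{jl}^2$$
for an array $z$. Swaps preserve $\pi$, and a flip changes $\pi$ by a factor at most $e^K$.

A function $\chi$ with values in $[0,1]$ is *slow* if $|\Delta\chi|_*$ and $\max_j|\nabla_j\chi|$ are $o(1)$.

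**Dissipation.** Let $\nu_t=f_t\pi$ be the law at time $t$, and write $\nu=T^{-1}\int_0^T\nu_t\,dt=\psi^2\pi$ with $\psi\ge0$. The entropy of $\nu_0$ relative to $\pi$ is at most $N(K+\ln2)$. It decreases at rate at least $2\sum_i\pi[k_i(\nabla_i\sqrt{f_t})^2]$, by the inequality $(x-y)\ln(x/y)\ge4(\sqrt x-\sqrt y)^2$. This expression is convex in $f_t$, and $k_i\ge(1-\gamma)\omega_i$. With $d_i=\|1_{h_i\ge0}\nabla_i\psi\|$, we obtain
$$\frac1N\sum_id_i^2\le\frac CT,\qquad \frac1N\sum_i\|\nabla_i\psi\|^2\le\frac{Ce^Q}T. \tag{S1}$$

Let $g\ge0$ be bounded, with $g^i=g+o(1)$. The inequalities $\psi^2\le2(\psi^i)^2+2(\nabla_i\psi)^2$ and $(\nabla_i\psi)^2\le2\psi^2+2(\psi^i)^2$ give
$$\nu[g1_{\sigma_i=\mp1}]\le2e^K\nu[g1_{\sigma_i=\pm1}]+2\pi[g(\nabla_i\psi)^2]+o(1), \tag{S2}$$
$$\pi[g(\nabla_i\psi)^2]\le C\nu[g]+o(1). \tag{S3}$$

**Lemma S1.** *Let $\Phi$ be bounded with two bounded derivatives, and let $w\in\mathbb R^N$. Let $\Sigma_0=\sum_rw_r\Phi(h_r)$ and $\Sigma_1=\sum_rw_r\Phi(h_r)\sigma_r$. A flip or a swap changes either sum by at most $C|w|$. Moreover,*
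$$\Delta_{jl}\Sigma_0=E_{jl},\qquad \Delta_{jl}\Sigma_1=(\sigma_j-\sigma_l)\big(w_j\Phi(h_j)-w_l\Phi(h_l)\big)+E'_{jl},$$
*with $|E|_*+|E'|_*\le C|w'|+o(1)|w|$. Here $w'$ is $w$ restricted to the units $r$ for which $\Phi$ is not constant within distance $4\max|J_{ij}|$ of $h_r$.*

*Proof.* We have $\Delta_{jl}h_r=(\sigma_j-\sigma_l)(J_{rj}-J_{rl})$. By Taylor's formula,
$$\sum_rw_r\Delta_{jl}\Phi(h_r)=(\sigma_j-\sigma_l)(z_j-z_l)+O\Big(\sum_r|w'_r|(J_{rj}^2+J_{rl}^2)\Big),$$
where $z=J^{\sf T}(w'_r\Phi'(h_r))_r$. Thus $|z|\le C|w'|$. The matrix $(J_{rj}^2)$ has row and column sums at most $\Lambda^2$, so its operator norm is at most $\Lambda^2$. This bounds $E$.

For $\Sigma_1$, apply the same estimate to the weights $w_r\sigma_r$. The change of $\sigma_j$ and $\sigma_l$ themselves gives the displayed term, with $\Phi$ evaluated after the swap. That changes $\Phi$ by $o(1)$. Flips are treated in the same way. ∎

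In particular, bounded smooth functions of such sums with $|w|=o(1)$ are slow. The weights $w_r=1/N$ and $w_r=J_{ir}^2$ are examples.

## S2. Equilibration of closed units

Fix $\eta>0$ and a set $S$ of units. Choose smooth functions $c,\zeta$ with values in $[0,1]$ such that

- $c=0$ below $\eta$ and $c=1$ above $2\eta$;
- $\zeta=1$ below $3\eta$ and $\zeta=0$ above $4\eta$.

Put $c_j=1_{j\in S}\,c(h_j)$ and
$$\rho_0=\frac1N\sum_jc_j,\qquad \rho_1=\frac1N\sum_jc_j\sigma_j,$$
$$V_i=\sum_jJ_{ij}^2c_j(\rho_0-\rho_1\sigma_j),\qquad F_i=\sum_{j\in S}J_{ij}^2\zeta(h_j).$$
The quantity $V_i$ measures the thermal fluctuations of $h_i$. The quantity $F_i$ controls feedback through gates that are close to closing.

**Lemma S2.** *For dense networks there is $C_0=C_0(\Lambda,\eta)$ with the following property. Let $\theta,v_0,v_1>0$ and $L\ge1$. Let $\chi_i$ be slow, uniformly in $i$, and suppose that wherever $\chi_i>0$,*
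$$V_i\ge v_0,\qquad \rho_0V_i+C_0|J_i|\sqrt{F_i}\le v_1 .$$
*Then*
$$\frac1N\sum_i\pi\big[\chi_i1_{h_i\ge-\theta}(\nabla_i\psi)^2\big]\le\frac C{L^2}+\frac pT\exp\Big[\tfrac12\Big(\frac{\theta\sqrt{v_1}}{v_0}+L+3\Big)^2\Big]+o(1).$$
*Here $p$ is bounded by a polynomial in $\theta,L,v_1,1/v_0,1/v_1$, with coefficients depending only on $K,\Lambda,\eta$.*

*Proof.* Fix $i$ and let $\phi=\nabla_i\psi$, so that $\|\phi\|\le C$. Define
$$c_{jl}=\tfrac12\big(c_jc_l+(c_jc_l)^{jl}\big),\qquad a_{jl}=J_{ij}c_{jl}(\sigma_j-\sigma_l)1_{l\ne i},\qquad B=\frac1N\sum_{j,l}a_{jl}\Delta_{jl}.$$
The coefficient $a_{jl}$ changes sign under the swap of $j$ and $l$, and it vanishes if $j=i$ or $l=i$.

**Step 1: $B$ almost annihilates $\phi$.** Set
$$e_i^2=\|B\phi\|^2+\frac1N\sum_{j,l\ne i}J_{ij}^2\|c_{jl}\Delta_{jl}\phi\|^2 .$$
We claim that
$$\frac1N\sum_ie_i^2\le\frac CT. \tag{S4}$$

Let $I_{jl}$ be the indicator that $h_j,h_l\ge\eta/2$, and let $\psi_{jl}=I_{jl}\Delta_{jl}\psi$. For large $N$, a nontrivial swap with $I_{jl}=1$ consists of two flips through open gates. Hence $\|\psi_{jl}\|^2\le C(d_j^2+d_l^2)$, and Eq. (S1) gives $N^{-1}\sum_{jl}\|\psi_{jl}\|^2\le CN/T$.

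Define $R_i\geq0$ by $R_i^2=N^{-1}\sum_{jl}J_{ij}^2\psi_{jl}^2$. The bound on the columns of $J$ gives $\sum_i\|R_i\|^2\le CN/T$.

Let $z_j=N^{-1}\sum_lc_{jl}(\sigma_j-\sigma_l)\psi_{jl}$, which does not depend on $i$. Then $B\psi=(Jz)_i+O(R_i)$, where the error comes from the omitted terms $l=i$. Since $|Jz|^2\le4\Lambda^2N^{-1}\sum_{jl}\psi_{jl}^2$, the sum of $\|B\psi\|^2$ over $i$ is at most $CN/T$.

The flip of $i$ commutes with all swaps in $B$, and
$$|a_{jl}^i-a_{jl}|\le C|J_{ij}|\,(|J_{ji}|+|J_{li}|)\,I_{jl}.$$
By Cauchy–Schwarz, $|(B\psi^i)^i-B\psi|\le CR_i$. Therefore $\|B\phi\|\le C(\|B\psi\|+\|R_i\|)$. Similarly, $\|c_{jl}\Delta_{jl}\phi\|\le C\|\psi_{jl}\|$ for $j,l\ne i$. This proves Eq. (S4).

**Step 2: the associated vector field.** Put
$$\Gamma g=\frac1{2N}\sum_{j,l}a_{jl}\Delta_{jl}g,\qquad A_0=\sum_jJ_{ij}c_j,\qquad A_1=\sum_jJ_{ij}c_j\sigma_j,$$
$$u=\rho_0A_1-\rho_1A_0,\qquad Z_i=\frac{|A_0|+|A_1|}{\sqrt N}.$$
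Note that $|\Gamma g|\le|J_i|\,|\Delta g|_*$.

Let $a^\circ_{jl}=J_{ij}c_jc_l(\sigma_j-\sigma_l)$, so that $u=N^{-1}\sum_{jl}a^\circ_{jl}$. Writing $c'_j=1_{j\in S}c'(h_j)$, we have
$$c_{jl}-c_jc_l=\tfrac12(\sigma_j-\sigma_l)(c'_jc_lJ_{jl}-c_jc'_lJ_{lj})+O(J_{jl}^2+J_{lj}^2).$$
It follows that $|a-a^\circ|_*=o(1)$. It also follows that
$$\frac1N\sum_{j,l}a_{jl}=u+o(1). \tag{S5}$$
Indeed, $(\sigma_j-\sigma_l)^2=2-2\sigma_j\sigma_l$. The first-order terms therefore sum to $N^{-1}$ times bilinear forms of $J$, evaluated on vectors of norms $O(1)$ and $O(\sqrt N)$. The second-order terms and the terms $l=i$ contribute $O(N^{-1}\sum_j|J_{ij}|)$.

By Lemma S1, $|\Delta\rho_0|_*$ and $|\Delta\rho_1|_*$ are $O(N^{-1/2})$, and
$$\Delta_{jl}u=\rho_0(\sigma_j-\sigma_l)(J_{ij}c_j-J_{il}c_l)+E_{jl},\qquad |E|_*\le C(\sqrt{F_i}+Z_i)+o(1).$$
In particular $|\Delta u|_*\le C$, and also $|\Delta h_i|_*\le C$.

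Insert the increments of $h_i$ and $u$ into $\Gamma$, with $a^\circ$ in place of $a$. The terms containing $J_{ij}J_{il}$ factorize and are $O(Z_i)$. Using $c_j\le1$ in the remaining terms, we get
$$\Gamma h_i=V_i+O(Z_i)+o(1),\qquad \Gamma u\le\rho_0V_i+C_0|J_i|\sqrt{F_i}+O(Z_i)+o(1).$$

In every state $\sum_iZ_i^2\le4\Lambda^2$, and a flip changes $Z_i$ by $o(1)$. By Eq. (S3), the average of $\pi[Z_i\phi^2]$ over $i$ tends to zero. Below, $Z_i$ is only multiplied by functions bounded independently of $N$. We therefore include its contribution in $o(1)$, which for the rest of this proof is understood after averaging over $i$.

Rescale by
$$x=\frac{h_i\sqrt{v_1}}{v_0},\qquad y=\frac u{\sqrt{v_1}},\qquad \hat\Gamma=\frac\Gamma{\sqrt{v_1}}.$$
Up to these errors,
$$\hat\Gamma x\ge1\ge\hat\Gamma y\qquad\text{wherever }\chi_i>0. \tag{S6}$$

**Step 3: integration by parts.** The antisymmetry of $a_{jl}$ gives, for every function $g$, the exact identity
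$$\pi[g\phi B\phi]=\frac1N\sum_{j,l}\pi[a_{jl}g\phi^2]-\frac1{2N}\sum_{j,l}\pi[a_{jl}(\Delta_{jl}g)\,\phi\,\phi^{jl}].$$
Take $g=\chi_iG(x,y)$, where $G$ is bounded and has a bounded Lipschitz gradient. Then
$$\Delta g=\chi_i(G_x\Delta x+G_y\Delta y)+O\big(|\Delta\chi_i|+(\Delta x)^2+(\Delta y)^2\big).$$
The remainder contributes $o(1)$. To see this, use $2|\phi\phi^{jl}|\le\phi^2+(\phi^{jl})^2$, the slowness of $\chi_i$, and $\max|a_{jl}|=o(1)$.

In the main term, write $\phi\phi^{jl}=\phi^2-\phi\Delta_{jl}\phi$ and apply Cauchy–Schwarz to the second part. With the measure $\mu=\chi_i\phi^2\pi$ and Eq. (S5), we obtain
$$\Big|\int(G_x\hat\Gamma x+G_y\hat\Gamma y-yG)\,d\mu\Big|\le p\,e_i\Big(\int(|G|+|G_x|+|G_y|)^2d\mu\Big)^{1/2}+o(1). \tag{S7}$$

**Step 4: two test functions.** First let $G$ depend only on $y$, increasing from $0$ at $L/2$ to $1$ at $L$ with slope at most $4/L$. Equations (S6) and (S7) give $\frac L2\mu(y\ge L)\le C/L+pe_i+o(1)$. Hence
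$$\mu(y\ge L)\le C/L^2+pe_i^2+o(1). \tag{S8}$$

Next let $x_0=\theta\sqrt{v_1}/v_0$. Choose a smooth nondecreasing $w$ that is $0$ below $-L-1$ and $1$ above $-L$. Choose a smooth nonincreasing $z$ that is $1$ below $0$ and $0$ above $1$. Set
$$G=W(x)\,w(x+x_0-y)^2\,z(x)^2,\qquad W(x)=\exp\big[\tfrac12(x+x_0+L+2)_+^2\big].$$
On the support of $G$ we have $W'/W-y\ge1$ and
$$W\le W_*:=\exp\big[\tfrac12(x_0+L+3)^2\big].$$
By Eq. (S6), the derivative of $w$ contributes with a nonnegative sign. The derivative of $z$ is supported in $x\ge0$. Up to the errors in Eq. (S6), we therefore have
$$G_x\hat\Gamma x+G_y\hat\Gamma y-yG\ge G-pW_*1_{x\ge0}.$$
Also $(|G|+|G_x|+|G_y|)^2\le pW_*G$, because $w$ and $z$ enter $G$ squared. Since $\mu(x\ge0)\le d_i^2$, Eq. (S7) yields
$$\int G\,d\mu\le pW_*d_i^2+pe_i\Big(W_*\int G\,d\mu\Big)^{1/2}+o(1).$$
Hence $\int G\,d\mu\le pW_*(d_i^2+e_i^2)+o(1)$.

Finally, $1_{h_i\ge-\theta}\le G+1_{x\ge0}+1_{y\ge L}$. Average over $i$ and use Eqs. (S1), (S4) and (S8). ∎

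## S3. Forgetting in dense networks

**Proof of Theorem 1.** Use Sec. S2 with $S$ the set of all units and with $\eta/2$ in place of $\eta$. Let $n_\pm=(\rho_0\pm\rho_1)/2$. In a fluid state, $n_++n_-\ge f$. Put $f'=f/(48e^K)$.

We first show that the open units carry both signs. Let $\chi^+$ be a smooth function of $n_\pm$ that equals $1$ when $n_+\ge f/2$ and $n_-\le2f'$, and vanishes unless $n_+\ge f/4$ and $n_-\le3f'$. Summing Eq. (S2) over $j$ with $g=\chi^+c_j$ gives
$$\nu[\chi^+n_+]\le2e^K\nu[\chi^+n_-]+C/T+o(1).$$
Thus $\frac f8\nu[\chi^+]\le C/T+o(1)$. The same holds with the signs exchanged. Consequently, fluid states with $\min n_\pm\le2f'$ have $\nu$-probability at most $C/T+o(1)$.

Let $\chi$ be a smooth function of $n_\pm$ that equals $1$ when $\min n_\pm\ge2f'$ and $0$ when $\min n_\pm\le f'$. Where $\chi>0$, we have $\rho_0-\rho_1\sigma_j\ge2f'$, and at least $f'N$ units have $c_j\ge f'$. So $V_i\ge2v_0$ for all but $o(N)$ rows, with $v_0=f'^2v(f')$.

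Let $\chi_i$ be $\chi$ times a smooth function of $V_i$ that rises from $0$ at $v_0$ to $1$ at $2v_0$. Lemma S2 applies, with $v_1$ equal to $2+C_0$ times any upper bound on the $|J_i|^2$. At most $4\Lambda^2N/\theta^2$ units have $h_i<-\theta$. Using Eq. (S3) for these units and for $\chi-\chi_i$, we find
$$\mathcal F:=\frac1N\sum_i\pi[\chi(\nabla_i\psi)^2]\le\frac C{\theta^2}+\frac C{L^2}+\frac pT\exp\Big[\tfrac12\Big(\frac{\theta\sqrt{v_1}}{v_0}+L+3\Big)^2\Big]+o(1). \tag{S9}$$

It remains to bound the overlap. Write
$$Y=N^{-1}\xi\cdot\sigma-\bar\xi m=\frac1{2N^2}\sum_{j,l}(\xi_j-\xi_l)(\sigma_j-\sigma_l).$$
A swap changes $\chi Y$ by $o(1)$ and reverses the sign of $\sigma_j-\sigma_l$. Therefore
$$|\nu[\chi Y(\sigma_j-\sigma_l)]|\le C\|\chi\Delta_{jl}\psi\|+o(1)\le C\big(\|\chi\nabla_j\psi\|+\|\chi\nabla_l\psi\|\big)+o(1).$$
Summing gives $\nu[\chi Y^2]\le C\sqrt{\mathcal F}+o(1)$. Choose $\theta$ and $L$ large, then $T_0$ large, and apply Markov's inequality. ∎

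**Properties of Hebbian couplings.** Let $\Xi$ be the $N\times P$ pattern matrix. We use the standard result [16] that, almost surely,
$$\|\Xi\|_{\rm op}=(1+\sqrt\alpha+o(1))\sqrt N. \tag{S10}$$

Take $\kappa=0$ and condition on row $i$ of $\Xi$. The variables $NJ_{ij}/\sqrt P$, for $j\neq i$, are then independent normalized sums of $P$ signs. Hoeffding's and Bernstein's inequalities give $\max|J_{ij}|=o(1)$ and $|J_i|^2=\alpha+o(1)$ for all $i$.

By the central limit theorem and Hoeffding's inequality, every row has at most $fN/2$ entries with $|NJ_{ij}/\sqrt P|<f/4$. So the couplings are spread, with $v(f)=\alpha f^3/40$.

These statements hold with probability tending to one. The term $-\kappa/N$ changes the row norms by $o(1)$ and the operator norm by at most $1$. For $\alpha<1/4$, the network (2) is therefore normalized with $\Lambda=4$.

**Proof of the Corollary.** Let $r^2=\sum_\mu m_\mu^2$, and suppose that $|m_1|>m_*$, so that $r>m_*$. The squared means of the patterns sum to $\alpha+o(1)$. Hence
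$$\frac1N\sum_i|h_i|\ge\frac1N\sum_i\sigma_ih_i=r^2-\alpha+o(1),\qquad \frac1N\sum_ih_i\ge-\sqrt\alpha\,r-\alpha-o(1).$$
Adding these gives
$$\frac1N\sum_i(h_i)_+\ge\tfrac12(r-2\sqrt\alpha)(r+\sqrt\alpha)-o(1)\ge d:=\tfrac12(m_*-2\sqrt\alpha)m_* .$$
Since $N^{-1}\sum_ih_i^2\le16$, Cauchy–Schwarz shows that the state is $(d^2/64,d/2)$-fluid. Theorem 1 now applies.

As $\alpha\to0$, the number $d$ stays bounded away from zero, and $v_0,v_1$ in Eq. (S9) are of order $\alpha$. This gives $T_0\le e^{C/\alpha}$. ∎

## S4. Escape from the plateau

Consider networks normalized at load $\alpha$ and a set $S$ with $|S|=N/2+o(N)$. Let $\mathcal G=\mathcal G(\delta,\eta,\theta)$ be the set of states with the following properties.

(a) At most $\delta N$ units outside $S$ are active.

(b) At most $\delta N$ units of $S$ have $h_j<\eta$.

(c) $\big|\sum_{j\in S}(\sigma_j-s)\big|\le\delta N$.

(d) $\displaystyle\frac1N\sum_i\Big(\Big|\sum_{j\in S}J_{ij}^2-\frac\alpha2\Big|+\Big|\sum_{j\in S}J_{ij}^2\sigma_j-\frac{s\alpha}2\Big|\Big)\le\delta\alpha$.

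(e) The mean of $h_i$ over $i\notin S$ is at least $-\theta$.

**Lemma S3.** *Fix $\Lambda,\eta,\theta,\ell>0$ and let $T=e^{\ell/\alpha}$. Assume either that $\ell>\theta^2/(1-s^2)$, or that $Q=q/\alpha$ with $q<\ell$. For every small enough fixed $\delta$, we have $\nu(\mathcal G)\to0$ as $N\to\infty$ and then $\alpha\to0$, uniformly over networks and initial states.*

*Proof.* Let $\chi=(1-\operatorname{dist}(\sigma,\mathcal G)/\delta N)_+$, where dist is Hamming distance. This function is slow.

Changing $\delta N$ units moves the vector $h$ by at most $2\Lambda\sqrt{\delta N}$. Where $\chi>0$, properties (a)–(d) therefore hold with $C\delta$ in place of $\delta$ and $\eta/2$ in place of $\eta$. For (d) we use the bound on the columns. Property (e) holds with $\theta+C\sqrt\delta$ in place of $\theta$.

Use Sec. S2 with $\eta/8$ in place of $\eta$, and put $V=\alpha(1-s^2)/4$. Where $\chi>0$,
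$$\rho_0=\tfrac12+O(\delta),\qquad \rho_1=\tfrac s2+O(\delta),\qquad \frac1N\sum_i\big(|V_i-V|+F_i\big)\le C\delta\alpha .$$
Let $\chi_i$ be $\chi$ times smooth cutoffs of $V_i$ and $F_i$. Choose them to equal $1$ when $|V_i-V|$ and $F_i$ are at most $\alpha\sqrt\delta$, and to vanish when either exceeds $2\alpha\sqrt\delta$. In each state, $\chi_i=\chi$ for all but $C\sqrt\delta N$ units.

Lemma S2 applies with $v_0=V-2\alpha\sqrt\delta$ and $v_1=V/2+C\alpha\delta^{1/4}$. These satisfy
$$\frac{v_1}{2v_0^2}=\frac{1+O(\delta^{1/4})}{\alpha(1-s^2)}.$$
Under the first assumption, choose $\theta'>\theta$ with $\theta'^2/(1-s^2)<\ell$, and take $L=\alpha^{-1/4}$. For small $\delta$, Lemma S2 gives
$$\mathcal F':=\frac1N\sum_i\pi[\chi_i1_{h_i\ge-\theta'}(\nabla_i\psi)^2]\to0 .$$
Under the second assumption, take $\theta'=\theta+1$. The same conclusion then follows from Eq. (S1).

Where $\chi>0$, the mean of $h_i+\theta'$ outside $S$ is at least $(\theta'-\theta)/2$, and its mean square is bounded. Hence at least $c_1N$ units outside $S$ have $h_i\ge-\theta'$, with $c_1>0$ independent of $\delta$ and $\alpha$. All but $C\sqrt\delta N$ of them are inactive and have $\chi_i=\chi$.

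Sum Eq. (S2) over $i\notin S$ with $g=\chi_i1_{h_i\ge-\theta'}$, and use (a) on the right-hand side:
$$(c_1-C\sqrt\delta)\,\nu[\chi]\le C\delta\,\nu[\chi]+2\mathcal F'+o(1).$$
For small $\delta$, this gives $\nu(\mathcal G)\le\nu[\chi]\to0$. ∎

**Coupling to ideal gates.** Let $S=S_\mu$. Start from a state in which the units of $S$ are active independently with probability $a_0\in(0,\gamma]$ and all other units are inactive.

Give each unit a Poisson clock of rate one. Each ring carries a coin, equal to $+1$ with probability $\gamma$, and an independent mark that is on with probability $e^{-Q}$. The unit is *updated*, meaning set to the coin, if its gate is open or the mark is on. This reproduces Eq. (1) as long as $Nm\le-2$.

The *ideal process* $\tilde\sigma$ uses the same initial state, clocks and coins. It updates the units of $S$ at every ring and never updates the others. The units of $S$ are then independent, and active with probability
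$$a(t)=\gamma+(a_0-\gamma)e^{-t}.$$
Uniformly on a fixed interval $[0,T]$, the ideal overlap converges in probability to $a(t)$, and the ideal activity to $a(t)-1$.

Let $ND_+$ and $ND_-$ count the disagreements between $\sigma$ and $\tilde\sigma$ inside and outside $S$, and put $D=D_++D_-$. The construction agrees with the true dynamics while $D<(1-\gamma)/4$, which covers every use below. We need two facts.

**(i)** *Fix $b>0$ and $T$. With probability tending to one, $D_+\le4b$ until time $T$ or until more than $bN$ gates in $S$ are closed.*

Indeed, $ND_+$ increases at rate at most $bN$ and decreases at rate at least $(D_+-b)N$. Each excursion above $3b$ therefore reaches $4b$ with probability exponentially small in $N$, and there are $O(N)$ excursions.

**(ii)** *For all but $o(P)$ patterns, the following holds at each fixed time with probability tending to one. If $\gamma-a(t)\le\delta$ and $D\le5\delta$, then (c) and (d) hold with $C\delta$ in place of $\delta$.*

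Indeed, Eq. (S10) gives
$$\sum_{i,\mu}\Big(\sum_jJ_{ij}^2\xi_j^\mu\Big)^2\le\|\Xi\|_{\rm op}^2\sum_{i,j}J_{ij}^4=o(N^2).$$
For all but $o(P)$ patterns, $\sum_{j\in S}J_{ij}^2$ is therefore $\alpha/2+o(1)$ on average over $i$. The sum $\sum_{j\in S}J_{ij}^2\tilde\sigma_j$ has variance $o(1)$. Replacing $\tilde\sigma$ by $\sigma$ changes the average in (d) by at most $2\Lambda\alpha D$. Property (c) follows from the law of large numbers.

For the network (2), symmetry among the patterns shows that (ii) applies to pattern $1$ with probability tending to one.

## S5. Lifetime of Hebbian traps

We prove Theorem 2, allowing also $a_0=\gamma$. Let $S=S_1$ and $\ell_*=\min\{q,(1+\kappa)^2e^K/4\}$. Write $x_i=(\xi_i^2,\dots,\xi_i^P)$, and define
$$\tilde{\mathbf m}=\frac1N\sum_jx_j\tilde\sigma_j,\qquad \mathbf w=\frac1N\sum_jx_j(\sigma_j-\tilde\sigma_j),$$
$$\mathbf u_+=\frac1N\sum_{j\in S}x_j,\qquad \mathbf u_-=\frac1N\sum_{j\notin S}x_j .$$

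**Control of the crosstalk.** Let $z\in[-2,2]^N$ be independent of the $x_j$ and have $n$ nonzero entries. The vector $\sum_jz_jx_j$ has independent sub-Gaussian coordinates, so for $\lambda>0$,
$$\mathbb P\Big(\Big|\sum_jz_jx_j\Big|^2>Cn(P+\lambda)\Big)\le e^{-\lambda}.$$
Take a union bound over the $O(N)$ states visited by $\tilde\sigma$ before time $T$. Take another over the vectors in $\{0,\pm2\}^N$, of which at most $(2eN/n)^n$ have $n$ nonzero entries. With probability tending to one as $N\to\infty$, for all $t\le T$,
$$|\tilde{\mathbf m}|^2+|\mathbf u_+|^2+|\mathbf u_-|^2\le C\alpha,\qquad |\mathbf w|^2\le CD\big(\alpha+D\ln(e/D)\big), \tag{S11}$$
$$h_i=(\xi_i^1-\kappa)a(t)+x_i\cdot\tilde{\mathbf m}+x_i\cdot\mathbf w+O(\alpha+D). \tag{S12}$$
By Eq. (S10), for every vector $\mathbf z$ and every $\epsilon>0$,
$$\#\{i:|x_i\cdot\mathbf z|>\epsilon\}\le4N|\mathbf z|^2/\epsilon^2. \tag{S13}$$

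Set $\eta=(1-\kappa)a_0/2$. For small $D$ and $\alpha$, these bounds show that at most $CN(\alpha+D^2\ln(e/D))$ units of $S$ have $h_i<\eta$.

Now let $\alpha^{3/4}\le\delta\le\delta_0$, with $\delta_0$ and $\alpha$ small. While $D\le2\delta$, this count is at most $\delta N/16$. Fact (i) then keeps $D_+\le\delta/4$, which in turn keeps $D<2\delta$ as long as $D_-\le\delta$. Thus, with probability tending to one, until time $T$ or until $D_-$ exceeds $\delta$,
$$D_+\le\delta/4,\qquad \#\{i\in S:h_i<\eta\}\le\delta N/16. \tag{S14}$$

**Lower bound.** Let $T=e^{\ell/\alpha}$ with $0<\ell<\ell_*$. Let $U(t)$ be the set of units outside $S$ that have been updated by time $t$.

Let $\vartheta$ be the first time at which $|U|>\alpha^{3/4}N$, or at which one of Eqs. (S11)–(S14) fails, with $\delta=\alpha^{3/4}$ in Eq. (S14). Before $\vartheta$ we have $D\le2\alpha^{3/4}$, and hence
$$|\mathbf w|^2\le r^2:=C\alpha^{3/2}\ln(1/\alpha).$$
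We claim that for every $i\notin S$, $t\le T$ and fixed $\epsilon>0$, if $\alpha$ is small,
$$\mathbb P\big(t<\vartheta,\ i\notin U(t),\ x_i\cdot\mathbf w(t)>2\epsilon\big)\le4e^{-\epsilon^2/8r^2}. \tag{S15}$$

Condition on $\xi^1$, the cue, the clocks, the coins and the marks. For another unit $j\notin S$, consider the modified process in which $i$ and $j$ are never updated. It coincides with $\sigma$ as long as $i,j\notin U$.

In the modified process both units stay at $-1$. The fields of the other units therefore depend on $x_i$ and $x_j$ only through $x_i+x_j$. The same is true of the vector $\mathbf w(t)$ of that process.

Condition further on $x_i+x_j$ and on all the other rows. The nonzero coordinates of $x_i-x_j$ are then independent and uniform in $\{\pm2\}$. Hoeffding's inequality gives
$$\mathbb P\big(i,j\notin U(t),\ |\mathbf w(t)|\le r,\ (x_i-x_j)\cdot\mathbf w(t)>\epsilon\big)\le e^{-\epsilon^2/8r^2}.$$
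On the event in Eq. (S15), Eq. (S13) supplies at least $N/4$ units $j\notin S\cup U(t)$ with $|x_j\cdot\mathbf w|\le\epsilon$. Summing the last bound over $j$ proves Eq. (S15).

Next decompose
$$x_i\cdot\tilde{\mathbf m}=\Theta_i(t)+(2a-1)\,x_i\cdot\mathbf u_+-x_i\cdot\mathbf u_-,\qquad \Theta_i=\frac1N\sum_{j\in S}(x_i\cdot x_j)(\tilde\sigma_j-2a+1).$$
By Eqs. (S11) and (S13), all but $C\alpha N/\epsilon^2$ units satisfy $|x_i\cdot\mathbf u_+|+|x_i\cdot\mathbf u_-|\le\epsilon$. If such a unit lies outside $S$ and has an open gate before $\vartheta$, then Eq. (S12) forces
$$x_i\cdot\mathbf w>2\epsilon\qquad\text{or}\qquad \Theta_i\ge(1+\kappa)a-4\epsilon .$$

Given $x_i$ and $\tilde\sigma$, the variable $\Theta_i$ is a weighted sum of independent signs. Its variance converges in probability to $2\alpha a(1-a)$. For $4\epsilon<a_0$, Hoeffding's inequality gives
$$\mathbb P\big(\Theta_i\ge(1+\kappa)a-4\epsilon\big)\le\exp\Big[-\frac{((1+\kappa)a-4\epsilon)^2}{4\alpha a(1-a)}\Big]+o(1).$$
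At $a=\gamma$ and $\epsilon=0$, the exponent is $-(1+\kappa)^2e^K/4\alpha$. We can therefore choose $\epsilon$, a time $t_0$, and $\ell'>\ell$ such that the exponential is at most $e^{-\ell'/\alpha}$ for $t\ge t_0$. For $t\le t_0$ it is at most $e^{-c_2/\alpha}$, for some $c_2>0$.

A unit enters $U$ at rate at most $e^{-Q}+1_{h_i\ge0}$. Integrating over time,
$$\frac{\mathbb E|U(T\wedge\vartheta)|}N\le\frac{C\alpha}{\epsilon^2}+t_0e^{-c_2/\alpha}+T\big(e^{-Q}+e^{-\ell'/\alpha}+4e^{-\epsilon^2/8r^2}\big)+o(1).$$
Since $r^2/\alpha\to0$, the right-hand side is $O(\alpha)+o(1)$. By Markov's inequality, $\vartheta>T$ with high probability. Thus, throughout $[0,T]$,
$$D_-\le\alpha^{3/4},\qquad \#\{i\in S:h_i<\eta\}\le\alpha^{3/4}N,\qquad m_1=a(t)+O(\alpha^{3/4}). \tag{S16}$$
This proves retrieval by time $\ln(4/\delta)$, and $\tau_\delta>T$, for every fixed $\delta>0$.

**Upper bound.** Let $T=e^{\ell/\alpha}$ with $\ell>\ell_*$. Since
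$$\frac{(1+\kappa)^2\gamma^2}{1-s^2}=\frac{(1+\kappa)^2e^K}4,$$
we can choose $\theta>(1+\kappa)\gamma$ so that one of the assumptions of Lemma S3 holds. Fix a small $\delta$.

Suppose that $D_-\le\delta$ throughout $[0,T]$, and consider a time $t\ge\ln(1/\delta)$. Equation (S14) and fact (ii) give (a)–(d) with tolerance $C\delta$, except on an event of probability $o(1)$. By Eqs. (S10)–(S12), the mean field outside $S$ is at least $-(1+\kappa)\gamma-C(\sqrt\alpha+\sqrt\delta)$, which gives (e). Consequently
$$\Big(1-\frac{\ln(1/\delta)}T\Big)\,\mathbb P\big(D_-\le\delta\text{ on }[0,T]\big)\le\nu\big(\mathcal G(C\delta,\eta,\theta)\big)+o(1).$$
The right-hand side tends to zero by Lemma S3.

With high probability, $D_-$ therefore exceeds $\delta$ before time $T$. By Eq. (S16), this happens after retrieval. At that moment Eq. (S14) gives
$$m_1\le a(t)-2\delta+\delta/2+o(1)<\gamma-\delta .$$
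Hence $\tau_\delta\le T$, which completes the proof of Theorem 2. ∎

## S6. Optimal capacity

**Upper bound in Theorem 3.** In a plateau state of pattern $\mu$, the mean of $\sigma_j$ is $\gamma\xi_j^\mu+\gamma-1$. The mean of $N^{-1}\sum_i\xi_i^\mu h_i$ is therefore
$$Y_\mu=\frac\gamma N\,\xi^\mu\cdot J\xi^\mu+\frac1N\,\xi^\mu\cdot g,\qquad g=(\gamma-1)J\mathbf 1-b .$$
Since $|g|\le2\Lambda\sqrt N$, Eq. (S10) shows that the squares of the second term sum to $O(1)$ over $\mu$.

The first term is $\gamma$ times the Frobenius product of $J$ with $\xi^\mu(\xi^\mu)^{\sf T}/N$. The Gram matrix of these $P$ matrices has nonnegative entries $(\xi^\mu\cdot\xi^{\mu'}/N)^2$. Its row sums, and hence its norm, are at most $\|\Xi\|_{\rm op}^2/N$. Since $\sum_{ij}J_{ij}^2=P+o(N)$, we obtain
$$\sum_\mu Y_\mu^2\le\gamma^2(1+\sqrt\alpha)^2P+o(P). \tag{S17}$$
This holds for all normalized networks simultaneously.

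Let $\theta_\ell=\sqrt{(1-s^2)\ell}$. Decreasing the margin only makes a pattern easier to hold, so we may assume that $\eta<\theta_\ell$. Consider a pattern to which fact (ii) applies and for which
$$2Y_\mu\le\theta_\ell+\eta/2 .$$
Run the coupling of Sec. S4 with $a_0=\gamma$.

While the two holding conditions are satisfied, we have $D_-\le\delta$, and fact (i) gives $D_+\le4\delta$. At each fixed time, up to probability $o(1)$, properties (a)–(d) then hold with tolerance $C\delta$.

The quantity $N^{-1}\sum_i\xi_i^\mu h_i$ is affine in $\sigma$, with a coefficient vector of norm at most $\Lambda/\sqrt N$. It therefore equals $Y_\mu+O(\sqrt\delta)$, again up to probability $o(1)$. By (b) and Cauchy–Schwarz, the mean field on $S_\mu$ is at least $\eta-C\sqrt\delta$. For small $\delta$, the mean field outside $S_\mu$ is thus at least
$$\eta-2Y_\mu-C\sqrt\delta\ge-(\theta_\ell-\eta/4).$$
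So (e) holds with $\theta=\theta_\ell-\eta/4$, and $\theta^2/(1-s^2)<\ell$.

The probability that the holding conditions persist up to time $T$ is therefore at most $\nu(\mathcal G(C\delta,\eta,\theta))+o(1)$. By Lemma S3, this is below $1/2$ for small $\alpha$ and large $N$, so the pattern is not held.

Apart from $o(P)$ exceptions, every held pattern thus has $2Y_\mu>\theta_\ell+\eta/2$. By Eq. (S17), for small $\alpha$ and large $N$ the number of held patterns is at most
$$\frac{4\gamma^2(1+\sqrt\alpha)^2}{(\theta_\ell+\eta/2)^2}\,P+o(P)\le\frac{4\gamma^2}{(1-s^2)\ell}\,P=\frac{e^KP}\ell\le\frac{e^KN}{\ln T}.$$

**Attainment.** Apply Eq. (S16) with $a_0=\gamma$ and $q=\infty$. With high probability over the patterns and the dynamics, pattern $1$ satisfies both holding conditions up to time $T$, with margin $(1-\kappa)\gamma/2$ and tolerance $\alpha^{3/4}$. By symmetry among the patterns and Markov's inequality, the fraction of patterns that are not held tends to zero in probability. Since $P=\lfloor\alpha N\rfloor=\lfloor\ell N/\ln T\rfloor$, this proves the second part of Theorem 3. ∎
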